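# Local Steps Make Hybrid Federated Learning Diverge near the Interpolation Threshold: An Exact Stability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Stochastic Gradient Descent (HSGD) trains a model on medical records that are split between hospitals and wearable devices, with one sample per device. We ask whether it finds the model when a linear model fits the data exactly. Horizontal federated learning and full-batch two-party vertical federated learning cannot diverge on such data, whatever the number $Q$ of local steps. We show that their hybrid can, and does so on typical data. For $K$ patients with $d$ Gaussian features and $d/K$ convergent, we derive an index $\Theta$ from a $2\times2$ matrix. HSGD converges geometrically if $\Theta<1$. If $\Theta>1$, it diverges exponentially at a rate that we determine. When the signal energy of the wearables varies among patients, $\Theta>1$ on an interval around $d/K=1$, for every $Q\ge2$ and however small the learning rate $\eta$. The half-width of this interval is asymptotic to an explicit multiple of $\eta^2(Q-1)^2$ for short local phases, and it can be arbitrarily large for long ones. Sending one extra scalar per device removes the instability.

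## I. Introduction

In an e-health system, a hospital holds some features of each patient and the patient's wearable device holds the rest. Different hospitals serve different patients, so the data are partitioned both vertically and horizontally. Yu, Shen, Wang, Zhang and Zhao [1] designed HSGD for this setting. A hospital and a sample of its devices exchange intermediate results, and each then takes $Q$ gradient steps on its own sub-model. An edge node averages the device models. A server averages over hospitals every $P$ steps.

The two sides of this algorithm work differently. A hospital spends its $Q$ steps on a large batch, whereas a device spends them on a single sample. A device with a strong signal fits its sample early and then stops moving. The two halves of the model therefore give different weights to the same patient.

This raises a basic question. *If one model fits every patient exactly, so that the weights ought to be irrelevant, does HSGD find it?*

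The known guarantee [1, Thm. 1] does not answer this question. It assumes gradient noise that is bounded uniformly over all models, while in least squares the noise grows with the error. A direct analysis is also difficult. The matrix of one training round is non-normal and depends nonlinearly on the data, and small perturbations of a non-normal matrix can move its eigenvalues far.

In this paper, we answer the question for Gaussian features in high dimension. Our contributions are as follows.

- We give a criterion that decides between convergence and divergence, except at its boundary $\Theta=1$. It covers any fixed $P$, $Q$, number of hospitals and sampling fraction, and it gives the exact divergence rate (Theorem 1).
- We show that every $Q\ge2$ creates a window of divergence around the interpolation threshold $d=K$. We compute this window for short local phases, and for long ones in a solvable case (Propositions 1–3).
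- We give a correction that restores convergence for all $d/K\ne1$ at the cost of one scalar per device (Proposition 4).

Section II reviews related works. Section III states the model, and Section IV derives the HSGD recursion. Section V presents the criterion, and Section VI draws its consequences. Section VII concludes. The lemmas and the proof of Theorem 1 are in Appendix A.

## II. Related Works

**Local steps in horizontal learning.** On quadratics, federated averaging [2] performs gradient descent on a surrogate loss [3]. When the clients share a minimizer, it tolerates any number of local steps [4], [5]. *These results need each client to update the whole model.*

**Local steps in vertical and hybrid learning.** Local steps with stale intermediate results are analyzed in [6], [7] and [1]. A primal-dual method for hybrid data is given in [8]. *These works prove upper bounds. To our knowledge, neither a stability criterion nor divergence on consistent data has been established for HSGD.*

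**Non-Hermitian random matrices.** Iterations of the form $I-hW^{\mathsf T}X$ with $W\ne X$ are known to fail in tomography [9]. For correlated complex Gaussian $W$ and $X$ with constant variances, the limiting spectrum is an ellipse that can contain the origin [10]. A related transition occurs in ecology [11]. Spectral boundaries for block-structured matrices, of the same type as our criterion, are derived in [12] by methods of statistical physics. Rigorous results on where the eigenvalues lie cover independent entries with a variance profile [13], [15], nondegenerate reciprocal pairs with symmetric doubly stochastic profiles [15], and fixed polynomials in GUE matrices [14]. *The HSGD matrix belongs to none of these classes. It is real, its reciprocal entries are perfectly correlated with unequal variances, and it depends nonlinearly on each sample.*

Our proof uses the Gaussian comparison theorems of [16]. From [14] we take a determinant identity and the idea of applying Cartan's estimate along a curve that preserves the law of the data. The new ingredients are a quantitative determinant inequality (Lemma 5) and a modification of a few patients that transfers it to the exact algorithm (Lemmas 6 and 7).

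## III. Hybrid Federated Least Squares

### A. System Model

There are $M$ hospital-patient groups, with $K_m$ patients in group $m$ and $K=\sum_mK_m$. Patient $n$ has hospital features $x_{1,n}\in\mathbb R^{d_1}$ and device features $x_{2,n}\in\mathbb R^{d_2}$. Together they form row $n$ of the $K\times d$ matrix $X=[X_1,X_2]$, where $d=d_1+d_2$.

### B. Problem Formulation

The intermediate results are $\theta_1^{\mathsf T}x_{1,n}$ and $\theta_2^{\mathsf T}x_{2,n}$, and the combined model adds them. The labels are $X\theta^*$, so the global loss is
$$F(\theta)=\frac1{2K}\|Xe\|^2,\qquad e=\theta-\theta^*.$$

## IV. The HSGD Recursion

In a local round, group $m$ draws a fresh uniform subset $\mathcal A$ of $k_m=\alpha K_m$ patients. The hospital takes $Q$ steps of size $\eta$ on their average loss. Each selected device takes $Q$ steps on the loss of its own sample. Both sides keep the other side's intermediate results frozen. The device models are then averaged. After $\Lambda=P/Q$ local rounds, the server averages the groups with weights $K_m/K$. We write $\tilde\theta^t$ for the global model at a multiple $t$ of $P$.

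Define the *gain*
$$\varphi(s)=\frac1Q\sum_{q=0}^{Q-1}(1-\eta s)^q=\frac{1-(1-\eta s)^Q}{\eta Qs}.$$
For $Q\ge2$, it is positive and strictly decreasing on $[0,1/\eta]$. Let $\Phi=\operatorname{diag}\varphi(x_{2,n}^{\mathsf T}x_{2,n})$, and let $\Pi$ be the coordinate projection onto $\mathcal A$. Summing the $Q$ steps shows that a local round is
$$e\mapsto\Big(I-\frac{\eta Q}{k_m}W_{\mathcal A}^{\mathsf T}X\Big)e,\qquad W_{\mathcal A}=\big[\varphi(\Pi X_1X_1^{\mathsf T}\Pi/k_m)\,\Pi X_1,\ \ \Pi\Phi X_2\big].\tag1$$

Suppose that $\eta$ times each squared row norm of $X$ is at most $1$. Then three neighbors of this algorithm cannot diverge.

- If $Q=1$, each local round is a symmetric contraction, so $\|e\|$ never increases.
- The same holds for every $Q$ if each device holds the whole record.
- If one party holds all of $X_2$ and $M=\alpha=1$, the residual $Xe$ is multiplied by $I-A_1-A_2$, where $0\preceq A_j=I-(I-\eta X_jX_j^{\mathsf T}/K)^Q\preceq I$. So $F$ never increases.

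HSGD itself can fail with two patients. Take $M=\alpha=d_1=d_2=1$ and positive rows $(a_n,b_n)$, and put $\varphi_n=\varphi(b_n^2)$. Then $\det(W_{\mathcal A}^{\mathsf T}X)$ has the sign of
$$(a_1\varphi_2b_2-a_2\varphi_1b_1)(a_1b_2-a_2b_1).$$
This is negative when $a_2/a_1$ lies strictly between $b_2/b_1$ and $\varphi_2b_2/(\varphi_1b_1)$. In that case, (1) has an eigenvalue larger than $1$. We next determine when such failures occur on random data.

## V. Convergence Analysis

**Assumption 1.** Each patient belongs to a class in a fixed finite set $\mathcal I$, and the classes are spread over the groups in any deterministic way. The feature vectors are independent. For a patient in class $i$, we have $x_{j,n}\sim\mathcal N(0,\sigma_{ij}I/d_j)$, where the *energy* $\sigma_{ij}$ is positive. The initial error is independent of the data and has a density.

**Assumption 2.** As $K\to\infty$, the fraction of class $i$ tends to $\pi_i>0$, $d_j/K\to\gamma_j>0$, and each $K_m/K$ stays bounded away from $0$. The parameters $M$, $P$, $Q$, $\alpha\in(0,1]$ and $\eta>0$ are fixed, with $\eta\sigma_{i2}\le1$.

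Throughout, $i,k\in\mathcal I$ index classes and $j,l\in\{1,2\}$ index the two sides; these index sets are disjoint. Put
$$\gamma=\gamma_1+\gamma_2,\qquad g_{i1}=1,\qquad g_{i2}=\varphi(\sigma_{i2}),\qquad c_{ij}=g_{ij}\sigma_{ij}/\gamma_j.$$
For $\operatorname{Re}z>0$, let $\mu$ be the unique solution with positive real parts (Lemma 2) of
$$\frac1{\mu_i}=1+\sum_j\gamma_jc_{ij}\mu_j,\qquad\frac1{\mu_j}=z+\sum_i\pi_ic_{ij}\mu_i.\tag2$$
Set $\lambda_{ij}=\gamma_jc_{ij}\mu_i\mu_j$, and define the $2\times2$ matrix
$$\mathbf S_{jl}(z)=\frac1{\sqrt{\gamma_j\gamma_l}}\sum_i\pi_i\,|\lambda_{ij}\lambda_{il}|\,\frac{g_{ij}}{g_{il}}.\tag3$$
Let $S(z)$ be its spectral radius. The *stability index* is
$$\Theta=\sup_{\operatorname{Re}z>0}S(z).$$

We write $\mathbb E_{\mathcal A}$ for the expectation over device sampling, which is vacuous when $\alpha=1$. "With high probability" (w.h.p.) means with probability tending to $1$ over the data and the initialization. Positive constants $c,C$ do not depend on $K$.

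**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\Theta<1$, then w.h.p., for all multiples $t$ of $P$,*
$$\mathbb E_{\mathcal A}F(\tilde\theta^t)\le Ce^{-ct/K}F(\tilde\theta^0).$$

*(b) If $\Theta>1$, let $\kappa=\sup\{\operatorname{Re}z:S(z)>1\}\in(0,\infty)$. For every $\epsilon>0$, w.h.p., for all sufficiently large multiples $t$ of $P$,*
$$e^{2(\kappa-\epsilon)\eta t/K}\le\mathbb E_{\mathcal A}F(\tilde\theta^t)\le e^{2(\kappa+\epsilon)\eta t/K}.$$
*Moreover, w.h.p. the mean matrix of a global round has at least $cK$ eigenvalues with real part larger than $1$.*

The proof is given in Appendix A. The time scale $K/\eta$ is that of ordinary gradient descent, because the Hessian of $F$ has norm of order $1/K$.

The index does not involve $P$, $M$ or $\alpha$. Hence more frequent global aggregation and fuller participation do not prevent divergence. Damping the update at the server does not prevent it either, since the real parts in (b) remain above $1$.

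## VI. Strategies for Avoiding Divergence

Let $\mathbf S_0$ be the matrix (3) with the factor $g_{ij}/g_{il}$ deleted, and let $S_0$ be its spectral radius. Lemma 2 gives $S_0<1$. The matrix $\mathbf S$ is similar to the symmetric matrix obtained by multiplying the off-diagonal entries of $\mathbf S_0$ by $\chi$, where
$$\chi^2=\Big(\sum_i\beta_ig_{i2}\Big)\Big(\sum_i\frac{\beta_i}{g_{i2}}\Big)=1+\frac12\sum_{i,k}\beta_i\beta_k\frac{(g_{i2}-g_{k2})^2}{g_{i2}g_{k2}}.\tag4$$
Here $\beta$ is the probability vector proportional to $\pi_i|\lambda_{i1}\lambda_{i2}|$. In particular, $S_0\le S\le\chi S_0$.

### A. Strategy 1 for Choosing the Model Size

**Proposition 1.** *Fix $Q\ge2$, $\eta$ and $\gamma_1/\gamma_2$. If the device energies $\sigma_{i2}$ are not all equal, then $\Theta>1$ for all $\gamma$ in an open interval containing $1$.*

*Proof.* Take $\gamma=1$ and let $z\downarrow0$. By Lemma 3, the $\lambda_{ij}$ have positive limits and $S_0\to1$. The gains $g_{i2}$ are not all equal, so by (4) the limit of $\chi$ exceeds $1$. The spectral radius of a positive matrix is strictly increasing in its entries. Hence $S(z)>1$ for some $z>0$. At this $z$, $S$ is continuous in $\gamma$. ∎

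*Strategy 1:* When $Q\ge2$, keep the number of parameters away from the number of patients. At $d=K$, no fixed learning rate is small enough, including those admitted in [1, Thm. 1].

### B. Strategy 2 for Limiting the Local Phase

**Proposition 2.** *Let $\tau=\eta(Q-1)\to0$ and $\gamma=1+b\tau^2$, with $b\in\mathbb R$ and $\gamma_1/\gamma_2$ fixed. Then*
$$\Theta=1+\big(\nu-|b|+o(1)\big)\tau^2,\qquad\nu=\frac14\min_{y\in\mathbb R}\sum_i\pi_i\lambda^\circ_{i1}\lambda^\circ_{i2}(\sigma_{i2}-y)^2.$$
*Here $\lambda^\circ_{i2}=1-\lambda^\circ_{i1}=s\sigma_{i2}/(\sigma_{i1}+s\sigma_{i2})$, and $s>0$ solves $\sum_i\pi_i\lambda^\circ_{i2}=\gamma_2/\gamma$.*

*Proof.* We have $g_{i2}=1-\tau\sigma_{i2}/2+O(\tau^2)$, so $\chi=1+O(\tau^2)$ uniformly in $z$. By Lemma 2(iv), $S$ stays below $1-c$ along any sequence on which $|z|$ is bounded away from $0$.

Now let $z\to0$. Lemma 3 gives $\lambda\to\lambda^\circ$, so the unit Perron vector of $\mathbf S_0$ is $(\sqrt{\gamma_1},\sqrt{\gamma_2})+o(1)$. By (4), $\chi-1=\tau^2\operatorname{Var}_\beta(\sigma_{\cdot2})/8+o(\tau^2)$. First-order perturbation of the simple top eigenvalue yields
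$$S=S_0+2(\chi-1)\sum_i\pi_i\lambda^\circ_{i1}\lambda^\circ_{i2}+o(\tau^2)=S_0+(\nu+o(1))\tau^2.$$
Lemma 3 also gives $S_0\le1-(|b|-o(1))\tau^2$, with equality along $z=\tau^6$. ∎

If the two energies are proportional across classes, then $\nu=\gamma_1\gamma_2\operatorname{Var}_\pi(\sigma_{\cdot2})/(4\gamma^2)$. The window is thus narrow when the local phase is short. It need not be narrow when the local phase is long.

**Proposition 3.** *Suppose that $\sigma_{i1}=\sigma_1$ for all $i$. Fix $\eta$, the $\sigma_{i2}$ and the $\gamma_j$, let $Q\to\infty$, and put*
$$\Gamma=\frac{\gamma+\sqrt{(\gamma_1-\gamma_2)^2+4\gamma_1\gamma_2\big(\sum_i\pi_i\sigma_{i2}\big)\big(\sum_i\pi_i/\sigma_{i2}\big)}}{2\gamma}.$$

*(a) If $\sigma_1$ is fixed and $\gamma\le1$, then $\liminf\Theta\ge\gamma\Gamma$.*

*(b) If the two sides are balanced, meaning $\sigma_1=\gamma_1/(\gamma_2\eta Q)$, then $\Theta\to\Gamma\min(\gamma,1/\gamma)$. The limiting window of divergence is $1/\Gamma<\gamma<\Gamma$.*

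*Proof.* Since $c_{i2}=(1-(1-\eta\sigma_{i2})^Q)/(\gamma_2\eta Q)$, we have $c_{ij}/c_{kj}\to1$ and $g_{i2}/g_{k2}\to\sigma_{k2}/\sigma_{i2}$. By Lemma 2(i), the terms on each right-hand side of (2) lie in a cone of opening less than $\pi/2$. Hence $\mu_i/\mu_k\to1$ and $\lambda_{ij}/\lambda_{kj}\to1$, uniformly in $z$.

For (a), fix $Q$ and let $z\downarrow0$. In Lemma 2(ii), $0\le A'\le A$ and $AA'\to0$, so $z\mu_j\to0$ and $\sum_i\pi_i\lambda_{ij}\to\gamma_j$. We can therefore choose $z=z(Q)$ so that $\lambda_{ij}\to\gamma_j$. Then (3) gives $S\to\gamma\Gamma$.

For (b), multiplying $z$ and all $c_{ij}$ by one positive factor leaves $\lambda$ unchanged, so we may assume $c_{ij}\to1$. Then $\mu_1/\mu_2\to1$ as well. Thus $\lambda_{ij}=\gamma_jy(1+o(1))$ for a scalar $y$, and
$$S_0=(1+o(1))\gamma|y|^2,\qquad S=(\Gamma+o(1))S_0.$$
Since $S=O(|z|^{-2})$, only bounded $z$ matter. By Lemma 2(ii) and (iii), each limit point $(z,y)$ satisfies $zy=(1-\gamma y)(1-y)$ and $\gamma|y|^2\le1$. Therefore
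$$\gamma|y|+1/|y|\ge|1+\gamma+z|\ge1+\gamma.$$
This forces $|y|\le\min(1,1/\gamma)$, with equality when $z=0$. ∎

For example, take $\gamma_1=\gamma_2$ and two equally frequent classes whose wearable signals differ in amplitude by a factor of $10$. Then $\Gamma=3.025$. In case (b), every fixed $d/K\in[1/3,3]$ leads to divergence once $Q$ is large.

*Strategy 2:* Near the threshold, keep $\eta(Q-1)$ below $\sqrt{|d/K-1|/\nu}$, which is the sharp limit to leading order. Elsewhere, evaluate (3).

### C. Strategy 3 for Matching the Gains

**Proposition 4.** *Suppose that the hospital multiplies the loss of patient $n$ by $\varphi(\|x_{2,n}\|^2)$ in its local steps. Under Assumptions 1 and 2, the conclusion of Theorem 1(a) then holds for every $\gamma\ne1$.*

*Proof.* Lemma 1 holds for this algorithm with $\hat W=\Phi X$, by the same expansion. The gain table becomes $g_{i1}=g_{i2}=\varphi(\sigma_{i2})$. The proof of Theorem 1(a) applies to any positive gain table. Here $S=S_0$, so $\Theta<1$ by Lemma 2(iv). ∎

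*Strategy 3:* Let each device send its gain to its hospital once, and let the hospital use it as a sample weight. This discloses the norm of the device's feature vector.

## VII. Conclusion

We have determined when HSGD solves consistent Gaussian least squares in high dimension. Local steps on single samples make the hospital and the devices weight patients differently, and near the interpolation threshold this creates a positive fraction of growing modes. Matching the weights removes them. The analysis leaves open the boundary case $\Theta=1$, non-Gaussian features and nonlinear sub-models. For $\alpha<1$, our divergence statement concerns the expected loss, and almost sure divergence over the sampling remains open.

## Appendix A

### A. Proof of Lemmas

**Lemma 1.** *A global round multiplies $e$ by $I-hW^{\mathsf T}X$, where $h=\eta P/K$ and $W$ is a polynomial in $X$ that depends on the sampled subsets. Put $\bar W=\mathbb E_{\mathcal A}W$ and $\hat W=[X_1,\Phi X_2]$. For real or complex $X$ such that $\|X\|^2\le K$ and the rows of $X_2$ have bounded norm,*
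$$\|W\|\le C\|X\|,\qquad\|\bar W-\hat W\|\le C\|X\|^3/K.$$

*Proof.* In (1), $W_{\mathcal A}=\Pi\hat W+O(\|X\|^3/K)$. Expand the product of the $\Lambda$ local matrices of each group, and average over the groups. Every nonconstant term ends in the factor $X$. This gives
$$W=\frac1{\alpha\Lambda}\sum_{\mathcal A}W_{\mathcal A}+O(\|X\|^3/K),$$
where the sum runs over the $M\Lambda$ sampled subsets. The sum of their projections has mean $\alpha\Lambda I$. ∎

Let $W_0$ be obtained from $X$ by multiplying $x_{j,n}$ by $g_{ij}$, where $i$ is the class of patient $n$. By Gaussian concentration, w.h.p. $\|X\|\le C$ and every $\|x_{j,n}\|^2$ is within $K^{-1/3}$ of its mean. On this event,
$$\|\bar W-W_0\|\le CK^{-1/3}.\tag5$$

We call the elements of $\mathcal I\sqcup\{1,2\}$ *types* and set $\pi_j=\gamma_j$. Functions of the type are multiplied entrywise, $\langle f\rangle=\sum_a\pi_af_a$, and their norms are taken in $L^2(\pi)$. Define
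$$(\mathsf Cf)_a=\sum_{a'}c_{aa'}\pi_{a'}f_{a'},\qquad(\mathsf Bf)_a=\sum_{a'}b_{aa'}\pi_{a'}f_{a'}.$$
Here $c_{ji}=c_{ij}$, $b_{ij}=c_{ij}/g_{ij}$ and $b_{ji}=c_{ij}g_{ij}$, and all other coefficients vanish. Let $\mathsf B^\dagger$ be the adjoint of $\mathsf B$.

Let $\mathbf z$ equal $1$ on classes and $z$ on sides. Then (2) reads $1/\mu=\mathbf z+\mathsf C\mu$. The vector $\mu'=(\mu_i/z,\,z\mu_j)$ solves the same equation with $\mathbf z'$, which equals $z$ on classes and $1$ on sides.

Let $R=|\mu|\mathsf C|\mu|$, which is self-adjoint, and write $\operatorname{spr}$ for spectral radius. The restrictions of $R^2$ and $(|\mu|^2\mathsf B)^2$ to $\{1,2\}$ are diagonally similar to $\mathbf S_0$ and $\mathbf S$. Hence
$$S_0=\|R\|^2,\qquad S=\operatorname{spr}(|\mu|^2\mathsf B)^2.\tag6$$
Both identities also hold with $\mu'$ in place of $\mu$. The use of $R$ follows [18].

**Lemma 2.** *Let $\operatorname{Re}z>0$, and let $\mathcal K$ be the closed cone spanned by $1$ and $z$. Parts (i) and (iii) hold for arbitrary positive weights $\pi_a$ and coefficients $c_{ij}$.*

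*(i) Equation (2) has exactly one solution with positive real parts. The numbers $\mu_i$ and $z\mu_j$ lie in $\mathcal K$. They and the $\lambda_{ij}$ have modulus at most $1$. In particular, $S=O(|z|^{-2})$.*

*(ii) We have $\mu_i=1-\sum_j\lambda_{ij}$ and $z\mu_j=1-\gamma_j^{-1}\sum_i\pi_i\lambda_{ij}$. The sums $A=\sum_i\pi_i\mu_i$ and $A'=\sum_j\gamma_jz\mu_j$ satisfy $A-A'=1-\gamma$ and $|AA'|\le C|z|$.*

*(iii) If $f$ is the Perron vector of $R$, then*
$$(1-\|R\|)\,\big\langle f\operatorname{Re}\mu/|\mu|\big\rangle=\big\langle f|\mu|\operatorname{Re}\mathbf z\big\rangle,\tag7$$
*and likewise for $\mu',\mathbf z'$. Thus $S_0<1$, and $\mu$ is analytic in $z$ and in the parameters.*

*(iv) On the half-plane, $\mu$ is bounded if $\gamma<1$, and $\mu'$ is bounded if $\gamma>1$. In both cases, $\sup S_0<1$. For every $\gamma$ and $c_0>0$, we have $\sup_{|z|\ge c_0}S_0<1$, locally uniformly in the parameters.*

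*Proof.* (i) The cone has opening less than $\pi/2$, so a sum of its elements has modulus at least that of each term. Start with $\mu_i\in\mathcal K$ of modulus at most $1$. The second equation of (2) gives $\mu_j$ in the conjugate cone, with $|z\mu_j|\le1$. The first equation then returns $\mu_i\in\mathcal K$ of modulus at most $1$. Brouwer's theorem gives a solution. It satisfies $|\gamma_jc_{ij}\mu_j|\le|1/\mu_i|$, so $|\lambda_{ij}|\le1$.

Taking real parts in (2) gives
$$|\mu|^2\,\mathsf C\operatorname{Re}\mu=\operatorname{Re}\mu-|\mu|^2\operatorname{Re}\mathbf z.\tag8$$
If $\tilde\mu$ is another solution with positive real parts, then $\mu-\tilde\mu=-\mu\tilde\mu\,\mathsf C(\mu-\tilde\mu)$. Put $y=|\mu-\tilde\mu|/\sqrt{\operatorname{Re}\mu\operatorname{Re}\tilde\mu}$. Unless $y=0$, Cauchy–Schwarz and (8) give $y_a<\max y$ for every $a$, which is impossible.

(ii) Multiply the equations in (2) by $\mu_i$ and $\mu_j$, and sum. For the last bound, use $\mu_i\cdot z\mu_j=z\lambda_{ij}/(\gamma_jc_{ij})$.

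(iii) Divide (8) by $|\mu|$ and pair it with $f$. Since $\|R\|<1$, the operator $1+\mu\mathsf C\mu$ is invertible, and the implicit function theorem applies.

(iv) Both $A$ and $A'$ have nonnegative real part. If $\gamma<1$, then $\operatorname{Re}A\ge1-\gamma$, so $\operatorname{Re}(1/\mu_j)\ge c$. If $\gamma>1$, then $\operatorname{Re}A'\ge\gamma-1$, so $\operatorname{Re}(1/\mu'_i)\ge c$. If $|z|\ge c_0$, then $\mu$ is bounded by (i).

When $z$ and $\mu$ are bounded, (2) also bounds $|\mu|$ from below. The entries of $f$ are then comparable, and (7) gives $1-\|R\|\ge c$. The same argument applies to $\mu'$. For large $|z|$, use (i). ∎

**Lemma 3.** *Let $z\to0$ and $\gamma\to1$, while the $\gamma_j$ and $c_{ij}$ converge to positive limits. Then $S_0\to1$ and $\lambda\to\lambda^\circ$. In terms of the limiting parameters,*
$$\lambda^\circ_{i2}=1-\lambda^\circ_{i1}=\frac{s\gamma_2c_{i2}}{\gamma_1c_{i1}+s\gamma_2c_{i2}},$$
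*where $s>0$ is determined by $\sum_i\pi_i\lambda^\circ_{i2}=\gamma_2$. Moreover, $1-S_0\ge(1-o(1))|1-\gamma|$. For real $z$,*
$$1-S_0=(1+o(1))\big(|1-\gamma|+O(\sqrt z)\big).$$

*Proof.* By Lemma 2(ii), $\min(|A|,|A'|)=O(\sqrt{|z|})$, and both $A$ and $A'$ tend to $0$. Their terms lie in $\mathcal K$, so every $\mu_i$ and $z\mu_j$ tends to $0$. Each limit point of $\lambda$ therefore satisfies $\lambda_{i1}+\lambda_{i2}=1$ and $\sum_i\pi_i\lambda_{ij}=\gamma_j$.

The ratio $\mu_2/\mu_1$ has nonnegative real part. Its modulus is bounded above and below, because a sum in $\mathcal K$ has modulus comparable to the sum of the moduli of its terms. Thus every limit point has the stated form, with $s$ a limit of $\mu_2/\mu_1$. All $\operatorname{Im}\lambda^\circ_{i2}$ have the sign of $\operatorname{Im}s$, and their weighted sum is zero. Hence $s>0$, and $s$ is unique by monotonicity.

It follows that $R$ tends to an irreducible matrix that fixes the constant vector. So $\|R\|\to1$, and we may normalize $f\to1$. Since $\langle1\rangle\to2$, the two versions of (7) give
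$$1-S_0=(2+o(1))(1-\|R\|)\ge(1-o(1))\max(\operatorname{Re}A,\operatorname{Re}A')\ge(1-o(1))|1-\gamma|.$$
For real $z$, (7) gives $1-S_0=(1+o(1))(A+A')$, and $A+A'=|1-\gamma|+2\min(A,A')$. ∎

We now linearize. Let
$$\mathcal L=\begin{pmatrix}I_K&X\\-W_0^{\mathsf T}&zI_d\end{pmatrix}=\mathbf z+\sum_{n,f}\zeta_{nf}Y_{nf},\qquad Y_{nf}=\sqrt{\sigma_{ij}/d_j}\,(E_{nf}-g_{ij}E_{fn}).$$
Here $n$ is a patient of class $i$, $f$ is a feature on side $j$, the $E_{nf}$ are matrix units, and the $\zeta_{nf}$ are independent standard Gaussians. Functions of the type act as diagonal matrices.

The lower right block of $\mathcal L^{-1}$ is $(z+W_0^{\mathsf T}X)^{-1}$. With $\mathbf z'$ in place of $\mathbf z$, the upper left block is $(z+XW_0^{\mathsf T})^{-1}$. For any function $D$ of the type,
$$\sum Y_{nf}DY_{nf}=-\mathsf CD,\qquad\sum Y_{nf}DY_{nf}^{\mathsf T}=\mathsf BD,\qquad\sum Y_{nf}^{\mathsf T}DY_{nf}=\mathsf B^\dagger D.\tag9$$
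In (9), and whenever we use the free model below, we take the proportions at finite $K$. At each fixed $z$, the resulting $\mu$ and $S$ converge to their limiting values by Lemma 2(iii).

Let $\mathbf H=\begin{pmatrix}0&\mathcal L\\\mathcal L^*&0\end{pmatrix}=H_0+\sum\zeta_{nf}H_{nf}$. Replacing the $\zeta_{nf}$ by a free semicircular family defines $\mathcal L_{\rm free}$ and $\mathbf H_{\rm free}$. For $\varepsilon>0$, let $G(\varepsilon)$ be the matrix obtained by applying the trace of that family entrywise to $(\mathbf H_{\rm free}-\mathrm i\varepsilon)^{-1}$.

We use three published facts. The first two are [16, Thms. 2.1 and 2.8], specialized to our model. In it, $\|\sum H_{nf}^2\|\le C$, and the covariance matrix of the entries has norm at most $C/K$.

- **(F1)** W.h.p., the spectrum of $\mathbf H$ lies within distance $K^{-1/5}$ of the spectrum of $\mathbf H_{\rm free}$.
- **(F2)** $\|\mathbb E(\mathbf H-\mathrm i\varepsilon)^{-1}-G(\varepsilon)\|\le C/(K\varepsilon^5)$ for all $\varepsilon>0$.
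- **(F3)** The Dyson equation $G^{-1}=H_0-\mathrm i\varepsilon-\sum H_{nf}GH_{nf}$ holds [17].

**Lemma 4.** *Let $x\ge0$ satisfy $\sup_{\operatorname{Re}z>x}S(z)<1$, with $\gamma\ne1$ if $x=0$. Put $J=XW_0^{\mathsf T}$ if $x=0$ and $\gamma>1$, and put $J=W_0^{\mathsf T}X$ otherwise. Then w.h.p. $\|(z+J)^{-1}\|\le C$ for all $\operatorname{Re}z\ge x$.*

*Proof.* In the first case, replace $\mu,\mathbf z$ by $\mu',\mathbf z'$. By Lemma 2, $\mu$ is then bounded on $\operatorname{Re}z>x$.

We use a factorization in the spirit of [19]. Realize the semicircular family as $l_{nf}+l_{nf}^*$, where the $l_{nf}$ are the creation operators on full Fock space. They are isometries with orthogonal ranges. Put $Y_+=\sum Y_{nf}\otimes l_{nf}$ and $Y_-=\sum Y_{nf}\otimes l_{nf}^*$. By (9), $Y_-\mu Y_+=-\mathsf C\mu$. Hence (2) gives
$$\mathcal L_{\rm free}=(I+Y_-\mu)\,\mu^{-1}\,(I+\mu Y_+).$$
Repeated use of (9) also gives
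$$\|(\mu Y_+)^r\|^2=\|(\mathsf B^\dagger|\mu|^2)^r1\|_\infty,\qquad\|(Y_-\mu)^r\|^2=\|(\mathsf B|\mu|^2)^r1\|_\infty.$$
The matrices on the right have fixed size and bounded entries. By (6), their spectral radius is $\sqrt S\le1-c$. Their powers therefore decay geometrically, with uniform constants.

Neumann series now give $\|\mathcal L_{\rm free}^{-1}\|\le C_1$ for each $z$ with $\operatorname{Re}z>x$ and all large $K$, where $C_1$ does not depend on $z$. By (F1), w.h.p. the least singular value of $z+J$ is at least $1/(2C_1)$. This singular value is $1$-Lipschitz in $z$, so a finite net extends the bound to any bounded part of $\operatorname{Re}z\ge x$. For large $|z|$, use $\|J\|\le C$. ∎

Define the holomorphic function $U$ and the regularized determinant $\Psi_\varepsilon$ by
$$U(z)=-\langle\log\mu\rangle-\tfrac12\langle\mu\,\mathsf C\mu\rangle,\qquad\Psi_\varepsilon(\mathcal L)=\frac1{2K}\operatorname{Tr}\log(\mathcal L\mathcal L^*+\varepsilon^2).$$
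For $\mathcal L_{\rm free}$, we also apply the trace of the semicircular family.

**Lemma 5.** *Fix $z$ with $\operatorname{Re}z>0$. For large $K$ and all $\varepsilon\in(0,1]$,*
$$\partial_\varepsilon\Psi_\varepsilon(\mathcal L_{\rm free})\le C,\qquad\Psi_\varepsilon(\mathcal L_{\rm free})\ge\operatorname{Re}U(z)+c\,(S(z)-1)_+^2.$$
*The constants may depend on $z$, but not on $\varepsilon$.*

*Proof.* **Step 1: the Dyson equation.** The model is invariant under signed permutations that preserve types. So $G$ is a direct sum of $2\times2$ blocks that depend only on the type. Write their diagonal entries as $\mathrm iu,\mathrm iv$ and their lower left entry as $\hat\mu$. Then $u,v>0$ and $\langle u\rangle=\langle v\rangle=\partial_\varepsilon\Psi_\varepsilon$. Put
$$\ell=\mathbf z+\mathsf C\hat\mu,\qquad p=\varepsilon+\mathsf Bv,\qquad q=\varepsilon+\mathsf B^\dagger u,\qquad\Delta=|\ell|^2+pq.$$
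By (F3) and (9),
$$u=q/\Delta,\qquad v=p/\Delta,\qquad\hat\mu=\bar\ell/\Delta.\tag{10}$$
If $\operatorname{Re}\ell\ge0$, then $\operatorname{Re}\hat\mu\ge0$, and hence $\operatorname{Re}\ell\ge\operatorname{Re}\mathbf z>0$. Since $\ell\to\mathbf z$ as $\varepsilon\to\infty$, continuity gives $\operatorname{Re}\ell\ge\operatorname{Re}\mathbf z$ for all $\varepsilon$.

It follows that $u\le Cq$ and $v\le Cp$. Therefore $\langle u\rangle\le C(1+\sum_i\pi_iu_i)$ and $\langle v\rangle\le C(1+\sum_j\gamma_jv_j)$. The inequality $u_ip_i\le1$ bounds the product of these two sums. Since $\langle u\rangle=\langle v\rangle$, the first claim follows.

**Step 2: the determinant.** We have the identity (compare [14, Lemma 5.8])
$$\Psi_\varepsilon(\mathcal L_{\rm free})=\tfrac12\langle\log\Delta\rangle-\tfrac12\langle u\,\mathsf Bv\rangle-\tfrac12\operatorname{Re}\langle\hat\mu\,\mathsf C\hat\mu\rangle.\tag{11}$$
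Indeed, (10) makes the right side stationary in $(u,v,\hat\mu)$, so its derivative in $\varepsilon$ is $\langle u+v\rangle/2$. Both sides equal $\langle1\rangle\log\varepsilon+o(1)$ as $\varepsilon\to\infty$.

**Step 3: a path of weights.** Put $\xi=pq/\Delta\in(0,1)$. Then $\hat\mu=(1-\xi)/\ell$, so $1/\ell$ solves (2) with the reduced weights $\pi(1-\xi)$ and the same $c_{ij}$.

For $s\in[0,1]$, let $w=1-s\xi$. Let $\ell_s$ be the solution of $\ell_s=\mathbf z+\mathsf C(w/\ell_s)$ with positive real part. By Lemma 2, this is a smooth path from $\ell_0=1/\mu$ to $\ell_1=\ell$. The equation gives $c\le\operatorname{Re}\ell_s\le|\ell_s|\le C$.

Put $R_s=(\sqrt w/\ell_s)\,\mathsf C\,(\sqrt w/\ell_s)$. Its entrywise modulus is self-adjoint and maps the positive vector $\sqrt w\operatorname{Re}\ell_s/|\ell_s|$ to $\sqrt w\operatorname{Re}(\ell_s-\mathbf z)/|\ell_s|$. Hence $\|R_s\|\le1-c$. With $y=\xi/\sqrt w$, differentiation gives
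$$\sqrt w\,\partial_s\log\ell_s=-(1+R_s)^{-1}R_sy.\tag{12}$$

Let $E(s)=\langle w\log|\ell_s|\rangle-\frac12\operatorname{Re}\langle(w/\ell_s)\,\mathsf C(w/\ell_s)\rangle$. Then
$$E(0)=\operatorname{Re}U,\qquad E'(s)=-\langle\xi\log|\ell_s|\rangle,\qquad E''(s)=\operatorname{Re}\langle y\,(1+R_s)^{-1}R_sy\rangle.$$
In (11), we have $\Delta=|\ell|^2/(1-\xi)$ and $u\,\mathsf Bv\le up=\xi$. Also, $-\log(1-\xi)-\xi=\int_0^1sy^2\,ds$. Therefore
$$\begin{aligned}\Psi_\varepsilon(\mathcal L_{\rm free})&\ge E(1)-E'(1)+\tfrac12\int_0^1s\langle y^2\rangle\,ds\\&=E(0)+\int_0^1s\Big(\tfrac12\langle y^2\rangle-E''(s)\Big)ds\\&=\operatorname{Re}U+\tfrac12\int_0^1s\operatorname{Re}\big\langle y\,(1-R_s)(1+R_s)^{-1}y\big\rangle\,ds.\end{aligned}$$
Write $y=(1+R_s)a$. Since $y$ is real, the last real part equals $\|a\|^2-\|R_sa\|^2$, which is at least $c\|\xi\|^2$. So $\Psi_\varepsilon(\mathcal L_{\rm free})\ge\operatorname{Re}U+c\|\xi\|^2$.

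**Step 4: $\|\xi\|\ge c(S-1)$.** If $\max\xi>1/2$, this holds because $S$ is bounded. Otherwise, (12) gives $\Delta^{-1}=(1-\xi)/|\ell|^2\ge e^{-C\|\xi\|}|\mu|^2$. By (10), $\Delta^{-1}\mathsf Bv<v$, so $\operatorname{spr}(\Delta^{-1}\mathsf B)<1$. Now (6) gives $\sqrt S\le e^{C\|\xi\|}$, which implies the bound. ∎

The next lemma adapts the one- and two-dimensional pivots of [20] to nonsymmetric complex matrices. We write $s_1\ge s_2\ge\cdots$ for singular values. In Lemmas 6 and 7, $k$ is a positive integer.

**Lemma 6.** *Let $N$ be a complex square matrix with $s_{k+1}(N)\le L$, where $L>0$. There is a real matrix $V$ with $r\le2k$ orthonormal columns (possibly none) such that $V^{\mathsf T}NV$ is invertible and*
$$N_V=N-NV(V^{\mathsf T}NV)^{-1}V^{\mathsf T}N\quad\text{satisfies}\quad\|N_V\|\le16^3L.$$

*Proof.* Start with no columns. Suppose that $\varrho=\|N_V\|>16^3L$. We have $N_VV=0$ and $V^{\mathsf T}N_V=0$. Also $\varrho\ge s_{r+1}(N)$, because $N-N_V$ has rank at most $r$.

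The real or the imaginary part of $N_V$ has norm at least $\varrho/2$. So there are real unit vectors $a,b$, orthogonal to $V$, with $|a^{\mathsf T}N_Vb|\ge\varrho/2$. If a real unit vector $x$ in their span has $|x^{\mathsf T}N_Vx|\ge\varrho/16$, let $V'=x$.

Otherwise the span is a plane, and we let $V'$ be an orthonormal basis of it. The symmetric part of $V'^{\mathsf T}N_VV'$ has norm at most $\varrho/8$. Its antisymmetric part is a multiple of a rotation and has norm at least $3\varrho/8$. In both cases, every singular value of $V'^{\mathsf T}N_VV'$ is at least $\varrho/16$.

Append $V'$ to $V$. By the Schur complement formula, this multiplies $\det(V^{\mathsf T}NV)$ by $\det(V'^{\mathsf T}N_VV')$. At every stage, therefore,
$$16^{-r}\prod_{n\le r}\max\big(s_n(N),16^3L\big)\le|\det V^{\mathsf T}NV|\le\prod_{n\le r}s_n(N).$$
For $r\ge2k$, this would give $16^{3(r-k)-r}\le1$, which is false. So the procedure stops before $r$ reaches $2k$. ∎

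**Lemma 7.** *Fix $z$ with $\operatorname{Re}z>0$. There is $c>0$ such that, for every $\epsilon>0$, w.h.p.*
$$\frac1K\log|\det(z+\bar W^{\mathsf T}X)|\ge\operatorname{Re}U(z)+c\,(S(z)-1)_+^2-\epsilon.$$

*Proof.* Put $\delta=K^{-1/20}$, $k=\lceil K^{39/40}\rceil$ and $\Psi=\Psi_{\delta^2}$. Call the last $2k$ patients *reserved*. We first choose their features so that the determinant is large, and then return to Gaussian features.

**Step 1: removing the reserved patients.** Let $\mathcal L'$ be $\mathcal L$ with the reserved features set to zero. It is almost surely invertible. It is the direct sum of $I_{2k}$ and a model with $K-2k$ patients and the same limiting proportions.

The number of its singular values below $\delta$ is at most $2\delta K\,\partial_\varepsilon\Psi_\varepsilon(\mathcal L')|_{\varepsilon=\delta}$. By (F2) and Lemma 5, this has expectation at most $C\delta K=o(k)$. So w.h.p. at most $k$ singular values lie below $\delta$.

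Integrating (F2) over $\varepsilon\ge\delta^2$ shows that $\mathbb E\Psi(\mathcal L')$ differs from its free counterpart by $O(K^{-1}\delta^{-8})=o(1)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi(\mathcal L')\le C(\delta^2K)^{-2}$. By Lemma 5, w.h.p.
$$\Psi(\mathcal L')\ge\operatorname{Re}U+c(S-1)_+^2-\epsilon/2.\tag{13}$$

**Step 2: choosing their features.** Let $Z$ be $z+W_0^{\mathsf T}X$ with the reserved patients omitted. Let $N$ be the hospital block of $Z^{-1}$. It is a block of $\mathcal L'^{-1}$, so $s_{k+1}(N)\le1/\delta$. Take $V$ from Lemma 6, as a measurable function of the unreserved rows. If the singular value bound fails, take $V$ empty.

The device block of $Z$ is $z$ plus a positive semidefinite matrix, so its inverse is bounded. Hence its Schur complement $N^{-1}$ has bounded norm. The compression of $N^{-1}$ to $V^\perp$ has inverse $N_V|_{V^\perp}$, of norm at most $C/\delta$. In $N^{-1}+\delta^{-2}VV^{\mathsf T}$, eliminating the $V$ block changes this compression by only $O(\delta^2)$. Regarding $VV^{\mathsf T}$ as acting on the hospital block, we conclude that
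$$\|(Z+\delta^{-2}VV^{\mathsf T})^{-1}\|\le C/\delta.\tag{14}$$

Let $X^\star$ agree with $X$ on the unreserved rows. For each column $v$ of $V$, give one reserved patient hospital features $v/\delta$ and device features $0$. Set the other reserved rows to zero.

**Step 3: a complex line of data sets.** For $|\omega-1|\le6$, put $X(\omega)=(1-\omega)X+\omega X^\star$ and
$$\mathcal L(\omega)=\begin{pmatrix}I&X(\omega)\\-\bar W(X(\omega))^{\mathsf T}&zI\end{pmatrix},\qquad D(\omega)=\det\mathcal L(\omega).$$
Here $\bar W(\cdot)$ is the polynomial of Lemma 1, so $D$ is a polynomial in $\omega$.

Define $\mathcal L_0(\omega)$ by replacing $\bar W(X(\omega))$ with the matrix whose unreserved rows are those of $W_0$ and whose reserved rows are those of $\hat W(X(\omega))$. We have $\|X(\omega)\|\le C/\delta$, and the device rows have bounded norm. Thus Lemma 1 gives, on the event of (5),
$$\|\mathcal L(\omega)-\mathcal L_0(\omega)\|\le K^{-1/4},\qquad\operatorname{rank}(\mathcal L_0(\omega)-\mathcal L')\le4k.$$
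Interlacing and Weyl's inequality for singular values yield
$$|\Psi(\mathcal L(\omega))-\Psi(\mathcal L')|\le C\frac kK\log K+CK^{-1/4}\delta^{-2}\le K^{-1/50}.\tag{15}$$

The Schur complement of the identity block in $\mathcal L_0(1)$ is $Z+\delta^{-2}VV^{\mathsf T}$. By (14), the least singular value of $\mathcal L_0(1)$ is at least $c\delta^3$. The same holds for $\mathcal L(1)$, since $K^{-1/4}=o(\delta^3)$. At most $5k$ singular values of $\mathcal L(1)$ lie below $\delta/2$. Hence
$$\Psi(\mathcal L(1))-\frac1K\log|D(1)|\le C\frac kK\log K+C\delta^2\le K^{-1/50}.\tag{16}$$
Since $\log|D(\omega)|\le K\Psi(\mathcal L(\omega))$, we obtain $\log|D(\omega)/D(1)|\le3K^{49/50}$ on the whole disc.

**Step 4: returning to Gaussian data.** We use Cartan's estimate [21, Lecture 11] in the following form. Suppose that $D$ is holomorphic and $\log|D/D(1)|\le B$ on $|\omega-1|\le6$. Then, for small $a>0$, we have $\log|D/D(1)|\ge-CB\log(1/a)$ on $|\omega-1|\le1$, outside discs whose radii sum to at most $a$.

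Take $a=K^{-4}$, and let $\omega$ be uniform on $[0,K^{-3}]$ and independent of the data. It avoids the exceptional discs w.h.p. By (13), (15) and (16), the asserted bound then holds w.h.p. for the data set $X(\omega)$.

Finally, condition on $\omega$ and the unreserved rows. The reserved rows of $X(\omega)$ are Gaussian, with means given by $\omega X^\star$ and covariances multiplied by $(1-\omega)^2$. Their relative entropy with respect to the original law is at most $C\omega^2(K^2+Kk\delta^{-2})=o(1)$. By Pinsker's inequality, the laws of $X(\omega)$ and $X$ are at total variation distance $o(1)$. So the bound holds w.h.p. for $X$. ∎

### B. Proof of Theorem 1

*Proof.* **Upper bounds.** Let $x$ and $J$ be as in Lemma 4. The resolvent bound extends to $\operatorname{Re}z\ge x-c$, so contour integration gives $\|e^{-s(J+x)}\|\le Ce^{-cs}$. Thus
$$H=\int_0^\infty e^{-s(J+x)^{\mathsf T}}e^{-s(J+x)}\,ds$$
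satisfies $cI\preceq H\preceq CI$ and $J^{\mathsf T}H+HJ=I-2xH$.

If $J=W_0^{\mathsf T}X$, let $T=I-hW^{\mathsf T}X$, which acts on the error $e$. Otherwise, let $T=I-hXW^{\mathsf T}$, which acts on the residual $Xe$. By Lemma 1 and (5),
$$\mathbb E_{\mathcal A}\,T^{\mathsf T}HT=(1+2xh)H-hI+o(h)\preceq(1+2xh-ch)H.\tag{17}$$
The rounds are sampled independently, so (17) can be iterated $t/P$ times. Note that $ht/P=\eta t/K$.

For (a), Lemma 3 and $S\ge S_0$ show that $\gamma\ne1$. Take $x=0$. If $\gamma>1$, then (17) bounds the residual directly. If $\gamma<1$, the bound on $(W_0^{\mathsf T}X)^{-1}$ gives $c\|e\|\le\|Xe\|\le C\|e\|$. Part (a) follows in both cases.

For (b), $\kappa$ is finite because $S=O(|z|^{-2})$. The trace of $\mathbf S^{2r}$ is a sum of moduli of holomorphic functions, so its logarithm is subharmonic. The eigenvalues of $\mathbf S$ are real, so $(\operatorname{Tr}\mathbf S^{2r})^{1/(2r)}\to S$ uniformly. Hence $S$ is subharmonic.

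On $\operatorname{Re}z>\kappa$, we have $S\le1$, and $S$ vanishes at infinity. The strong maximum principle gives $\sup_{\operatorname{Re}z\ge x}S<1$ for every $x>\kappa$. Applying (17) with $x=\kappa+\epsilon/2$ proves the upper bound in (b).

**Unstable eigenvalues.** Fix $x\in(0,\kappa)$ and put $\bar J=\bar W^{\mathsf T}X$. We claim that, for some $c>0$, w.h.p. at least $cK$ eigenvalues of $-\bar J$ have real part larger than $x$.

Suppose not. A diagonal argument then gives a sequence of data sets, with $K\to\infty$ and $\|\bar J\|\le C$, that has three properties:

- only $o(K)$ eigenvalues of $-\bar J$ have real part larger than $x$;
- the bound of Lemma 7 holds in the limit, with $\epsilon=0$, at every point of a countable dense subset of the right half-plane;
- $K^{-1}\operatorname{Tr}\bar J\to\bar c=\sum_{i,j}\pi_i\gamma_jc_{ij}$.

Give each eigenvalue of $-\bar J$ mass $1/K$, and pass to a weak limit $\varrho$. This measure has mass $\gamma$, first moment $-\bar c$, and compact support in $\operatorname{Re}z\le x$. The function
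$$\Omega(z)=\int\log|z-\zeta|\,d\varrho(\zeta)-\operatorname{Re}U(z)$$
is harmonic on $\operatorname{Re}z>x$.

By upper semicontinuity of the logarithm, the integral is at least $\limsup K^{-1}\log|\det(z+\bar J)|$. So $\Omega\ge0$ on the dense set, and hence on all of $\operatorname{Re}z>x$. Since $x<\kappa$, this half-plane contains a point of the dense set at which $S>1$, and there $\Omega>0$. Harnack's inequality now gives $\Omega(x+s)\ge c/s$ for real $s\ge1$.

On the other hand, expanding (2) gives $U(z)=\gamma\log z+\bar c/z+O(z^{-2})$ as $z\to+\infty$. The integral has the same expansion. Thus $\Omega(z)=O(z^{-2})$, which is a contradiction. This proves the claim, and with it the statement about the eigenvalues of $I-h\bar J$.

**Lower bound.** We may assume $\epsilon<\kappa$. Take $x=\kappa-\epsilon/2$. By the claim, w.h.p. there is a complex unit vector $a$ with $a^{\mathsf T}\bar J=-\zeta a^{\mathsf T}$ and $\operatorname{Re}\zeta>x$. For every $e$,
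$$|a^{\mathsf T}e|=|\zeta|^{-1}\,|(\bar Wa)^{\mathsf T}Xe|\le C\|Xe\|.$$
The errors $e^t=\tilde\theta^t-\theta^*$ satisfy $a^{\mathsf T}\mathbb E_{\mathcal A}e^t=(1+h\zeta)^{t/P}a^{\mathsf T}e^0$. Since $e^0$ has a density, $a^{\mathsf T}e^0\ne0$ almost surely. By Jensen's inequality,
$$\mathbb E_{\mathcal A}F(\tilde\theta^t)\ge\frac cK\,|a^{\mathsf T}e^0|^2\,(1+hx)^{2t/P}.$$
For large $K$, we have $\log(1+hx)>h(\kappa-\epsilon)$. This proves the lower bound in (b). ∎
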